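# A Short Proof of the Characterization of Rankings Generated by Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise linear discriminant analysis divides the sample space into regions, one for each ranking it generates. For non-degenerate population means, Kamiya and Takemura determined which rankings have unbounded regions, which have bounded regions, and which do not occur. We give a short, self-contained proof of their theorem, in which one linear identity settles both existence and boundedness in the only difficult case. The proof needs just a consequence of the first of their two non-degeneracy assumptions.

*Key Words and Phrases:* bounded region, Gordan's theorem, ideal point model, linear discriminant analysis, ranking, unfolding model.

## 1 Introduction

Consider $m$ normal populations $N_n(\boldsymbol\mu_i,I)$, $i=1,\dots,m$. When Fisher's rule is applied to every pair of them, an observation $\boldsymbol x\in\mathbb R^n$ ranks the populations by the distances $\|\boldsymbol x-\boldsymbol\mu_i\|$, nearest first. In psychometrics the same rule is called the ideal point or unfolding model (Coombs (1950), Bennett and Hays (1960)). Some rankings may be given by no observation, so one asks how many rankings occur, and which ones.

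For generic means, the first question was answered by Good and Tideman (1977), Kamiya and Takemura (1997) and Zaslavsky (2002). The second was answered by Kamiya and Takemura (2002, 2005), hereafter KT; our numbering and description of their arguments follow the 2002 report. They lift the means to $\mathbb R^{n+1}$ and, under two non-degeneracy assumptions, characterize the three possibilities for a ranking and its reverse: neither occurs, both have unbounded regions, or exactly one occurs and its region is bounded.

The work lies in the third possibility. There KT first interpolate between two halfspaces to show that only one of the two rankings can occur. To prove boundedness, they take a direction of recession of the region, bound the number of constraints orthogonal to it, and perturb it with the help of a Poincaré polynomial and Zaslavsky's theorem. The appeal to Zaslavsky's theorem could be replaced by solving a linear system, but the other steps would remain. The only other proof we know, Lemma 3.1 of Kamiya, Takemura and Terao (2011), concerns the special case $n=m-2$.

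The present paper replaces all of these steps by one observation. In the third case, *a nonnegative weighted sum of the discriminant functions of consecutive populations is constant*. The sign of the constant tells which ranking occurs. On the region of that ranking the summands have a common sign, so none can be large, and non-degeneracy then makes the region bounded.

The ingredients are classical. The weights come from the theorem of Gordan (1873), which KT state but whose weights they do not use in proving their characterization. Applying such weights to the constant terms of a system of inequalities is the device of Carver (1922), and the link between positive dependence and boundedness belongs to the theory of Davis (1954). For $n=m-2$, our weights are proportional to the partial sums in the lemma of Kamiya, Takemura and Terao (2011). The lifting, the terminology and the easy cases (1) and (2-1) below are those of KT. Our contribution is the short argument for the remaining case in all dimensions.

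The paper is organized as follows. Section 2 fixes the terminology. Section 3 proves the characterization. Section 4 writes down the weights explicitly for a neutral population, and Section 5 contains concluding remarks.

## 2 Preliminaries

Vectors $\boldsymbol\nu_1,\dots,\boldsymbol\nu_M\in\mathbb R^N$ are called *lumped together* if some $\boldsymbol u\in\mathbb R^N$ satisfies $\boldsymbol\nu_j^T\boldsymbol u>0$ for all $j$. Such a $\boldsymbol u$ is a *direction* for them. It is *upward* if its last coordinate is positive and *downward* if that coordinate is negative.

We need one implication of Gordan's theorem. For completeness we include its textbook proof.

**Gordan's Theorem.** *If $\boldsymbol\nu_1,\dots,\boldsymbol\nu_M$ are not lumped together, then $\sum_j c_j\boldsymbol\nu_j=\boldsymbol 0$ for some $c_j\ge0$, not all zero.*

**Proof.** Let $\boldsymbol u$ be the point of the convex hull of the $\boldsymbol\nu_j$ nearest to the origin. Letting $\varepsilon\downarrow0$ in $\|\boldsymbol u+\varepsilon(\boldsymbol\nu_j-\boldsymbol u)\|^2\ge\|\boldsymbol u\|^2$ gives $\boldsymbol\nu_j^T\boldsymbol u\ge\|\boldsymbol u\|^2$ for all $j$. Since $\boldsymbol u$ is not a direction, $\boldsymbol u=\boldsymbol 0$. **Q.E.D.**

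KT call points $\boldsymbol\nu_1,\dots,\boldsymbol\nu_M\in\mathbb R^N$ *non-degenerate* if, for every $l\le N$, any $l$ of the differences $\boldsymbol\nu_i-\boldsymbol\nu_j$, $i<j$, that involve more than $l$ of the points are linearly independent.

## 3 Main results

Let $m\ge2$ and $\boldsymbol\mu_1,\dots,\boldsymbol\mu_m\in\mathbb R^n$, and put $\tilde{\boldsymbol\mu}_i=(\boldsymbol\mu_i^T,-\|\boldsymbol\mu_i\|^2/2)^T$. The *region* of an ordering $(i_1,\dots,i_m)$ is
$$\{\boldsymbol x\in\mathbb R^n:\|\boldsymbol x-\boldsymbol\mu_{i_1}\|<\dots<\|\boldsymbol x-\boldsymbol\mu_{i_m}\|\},$$
and the ordering *arises* if its region is non-empty. The ordering is *consistent with the* $\boldsymbol\mu_i$ if the vectors $\boldsymbol\mu_{i_j}-\boldsymbol\mu_{i_{j+1}}$, $1\le j\le m-1$, are lumped together. Consistency with the $\tilde{\boldsymbol\mu}_i$ is defined in the same way.

KT assume (A-1) that the $\boldsymbol\mu_i$ are non-degenerate, and (A-2) that the $\tilde{\boldsymbol\mu}_i$ are non-degenerate. We assume only the following, for the ordering under consideration.

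**Assumption.**

*(B) Any $n$ or fewer of the vectors $\boldsymbol\mu_{i_j}-\boldsymbol\mu_{i_{j+1}}$, $1\le j\le m-1$, are linearly independent.*

Any $l\ge1$ edges of a path have more than $l$ endpoints, so (A-1) implies (B) for every ordering.

After relabeling, the ordering is $(1,\dots,m)$. For $1\le j\le m-1$, write
$$\tilde{\boldsymbol\mu}_j-\tilde{\boldsymbol\mu}_{j+1}=\begin{pmatrix}\boldsymbol a_j\\ b_j\end{pmatrix},\qquad f_j(\boldsymbol x)=\boldsymbol a_j^T\boldsymbol x+b_j=\frac{\|\boldsymbol x-\boldsymbol\mu_{j+1}\|^2-\|\boldsymbol x-\boldsymbol\mu_j\|^2}{2}.$$
The regions of the ordering and of its reverse are then
$$R_+=\{\boldsymbol x:f_j(\boldsymbol x)>0\text{ for all }j\},\qquad R_-=\{\boldsymbol x:f_j(\boldsymbol x)<0\text{ for all }j\}.$$
From now on, a *direction* means a direction for the lifted differences, that is, a pair $(\boldsymbol x,t)$ with $\boldsymbol a_j^T\boldsymbol x+b_jt>0$ for all $j$. For $t\ne0$ the left-hand side equals $tf_j(\boldsymbol x/t)$. Hence
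$$\begin{aligned}R_+\ne\emptyset&\iff\text{an upward direction exists},\\ R_-\ne\emptyset&\iff\text{a downward direction exists}.\end{aligned}\tag{3.1}$$

We now go through the three cases, keeping the labels of KT.

*(1) If there is no direction, then $R_+$ and $R_-$ are empty.*

**Proof of (1).** This is immediate from (3.1). **Q.E.D.**

*(2-1) If the $\boldsymbol a_j$ are lumped together, then $R_+$ and $R_-$ are non-empty and unbounded.*

**Proof of (2-1).** Take $\boldsymbol u$ with $\boldsymbol a_j^T\boldsymbol u>0$ for all $j$. When $|s|$ is large, every $f_j(s\boldsymbol u)=s\,\boldsymbol a_j^T\boldsymbol u+b_j$ has the sign of $s$. So each region contains a ray. **Q.E.D.**

*(2-2) If a direction exists but the $\boldsymbol a_j$ are not lumped together, then either all directions are upward and only $R_+$ is non-empty, or all are downward and only $R_-$ is non-empty. The non-empty region is bounded.*

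**Proof of (2-2).** Gordan's theorem gives $c_j\ge0$, not all zero, with $\sum_jc_j\boldsymbol a_j=\boldsymbol 0$. With $\gamma=\sum_jc_jb_j$, we have
$$\sum_j c_j(\boldsymbol a_j^T\boldsymbol x+b_jt)=\gamma t\qquad\text{for all }(\boldsymbol x,t).\tag{3.2}$$
At a direction the left-hand side is positive. So $\gamma\ne0$, and the last coordinate of every direction has the sign of $\gamma$. By (3.1), this proves the first assertion.

On either region the $f_j(\boldsymbol x)$ have a common sign, so (3.2) with $t=1$ gives
$$c_j\,|\boldsymbol a_j^T\boldsymbol x+b_j|\le|\gamma|\qquad\text{for all }j.$$
Thus $\boldsymbol a_j^T\boldsymbol x$ is bounded on the region whenever $c_j>0$. The $\boldsymbol a_j$ with $c_j>0$ are linearly dependent, so by (B) there are more than $n$ of them, and any $n$ of them form a basis of $\mathbb R^n$. Hence $\boldsymbol x$ is bounded on the region. **Q.E.D.**

Collecting the three cases, we obtain the characterization.

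**Theorem 3.1** (KT, Theorem 3.1, with weaker assumptions). *Suppose that the ordering $(i_1,\dots,i_m)$ satisfies (B), as every ordering does under (A-1).*

*(1) If it is not consistent with the $\tilde{\boldsymbol\mu}_i$, then neither it nor its reverse arises.*

*(2) If it is consistent with the $\tilde{\boldsymbol\mu}_i$, there are two cases.*

*(2-1) If it is also consistent with the $\boldsymbol\mu_i$, then both it and its reverse arise, with unbounded regions.*

*(2-2) If it is not consistent with the $\boldsymbol\mu_i$, then exactly one of the following holds.*

- *(2-2-1) Every direction for the vectors $\tilde{\boldsymbol\mu}_{i_j}-\tilde{\boldsymbol\mu}_{i_{j+1}}$, $1\le j\le m-1$, is upward. The ordering arises with a bounded region, and its reverse does not arise.*
- *(2-2-2) Every direction for these vectors is downward. The reverse arises with a bounded region, and the ordering itself does not arise.*

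**Remark 3.1.** Assumption (B) entered only in the last two sentences of the proof of (2-2). All assertions of the theorem other than boundedness therefore hold for arbitrary means.

**Remark 3.2.** For boundedness, ordinary general position cannot replace (B). Take the points $(0,0)$, $(2,0)$, $(1,1)$, $(0,1)$ in this order; Kamiya, Takemura and Terao (2011) use the same points to distinguish two notions of genericity. No three are collinear, and
$$f_1=2-2x_1,\qquad f_2=x_1-x_2-1,\qquad f_3=x_1-\tfrac12 .$$
Since $f_1+2f_3=1$, the $\boldsymbol a_j$ are not lumped together. Yet $R_+=\{\tfrac12<x_1<1,\ x_2<x_1-1\}$ is non-empty and unbounded.

**Remark 3.3.** Read literally, (A-1) cannot hold when $n\ge4$ and $m\ge5$: a triangle and a disjoint edge give four dependent differences involving five points. Kamiya, Takemura and Terao (2011) require independence only when the edges contain no loop. A path contains no loop, so their condition also implies (B), and Theorem 3.1 covers both formulations.

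## 4 A neutral population

KT call a population *neutral* if its mean lies in the convex hull of the other means. The weights in (3.2) can then be written down, which gives a quick proof of their Theorem 4.1 and of the main step in their Corollary 4.1.

**Theorem 4.1.** *A neutral population is never ranked last. If an ordering satisfies (B) and ranks a neutral population first, its region is empty or bounded.*

**Proof.** Label the populations so that the neutral one is $m$ and the ordering in question is $(1,\dots,m)$ or its reverse. Write $\boldsymbol\mu_m=\sum_{i<m}w_i\boldsymbol\mu_i$ with $w_i\ge0$ and $\sum_{i<m} w_i=1$, and put $c_j=w_1+\dots+w_j$. Telescoping gives
$$\sum_jc_jf_j(\boldsymbol x)=\frac12\sum_{i<m}w_i\left(\|\boldsymbol x-\boldsymbol\mu_m\|^2-\|\boldsymbol x-\boldsymbol\mu_i\|^2\right)=-\frac12\sum_{i<m}w_i\|\boldsymbol\mu_i-\boldsymbol\mu_m\|^2 .$$
The right-hand side is a constant $\gamma\le0$, and $c_{m-1}=1$, so $R_+$ is empty. Constancy also means that $\sum_jc_j\boldsymbol a_j=\boldsymbol 0$. Under (B), the second paragraph of the proof of (2-2) therefore shows that $R_-$ is empty or bounded. **Q.E.D.**

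## 5 Concluding remarks

We have derived the characterization of KT from the identity (3.2), using neither directions of recession nor the theory of hyperplane arrangements. The proof of Theorem 3.1 uses nothing about the constants $b_j$. It therefore remains valid if the last coordinates of the $\tilde{\boldsymbol\mu}_i$ are arbitrary and the regions are defined by the corresponding affine scores. In particular, under (B) it covers discriminant analysis with unequal prior probabilities $\pi_i>0$, where the last coordinate of $\tilde{\boldsymbol\mu}_i$ becomes $\log\pi_i-\|\boldsymbol\mu_i\|^2/2$.

Assumption (A-2) cannot be discarded from the formulae of KT for the number of regions, since accidental concurrences of bisectors can reduce that number. We have not reproved those formulae here.

## References

[1] Bennett, J.F., and Hays, W.L. (1960). Multidimensional unfolding: Determining the dimensionality of ranked preference data. *Psychometrika* **25**, 27–43.

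[2] Carver, W.B. (1922). Systems of linear inequalities. *Ann. of Math.* **23**, 212–220.

[3] Coombs, C.H. (1950). Psychological scaling without a unit of measurement. *Psychol. Rev.* **57**, 145–158.

[4] Davis, C. (1954). Theory of positive linear dependence. *Amer. J. Math.* **76**, 733–746.

[5] Good, I.J., and Tideman, T.N. (1977). Stirling numbers and a geometric structure from voting theory. *J. Combin. Theory Ser. A* **23**, 34–45.

[6] Gordan, P. (1873). Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten. *Math. Ann.* **6**, 23–28.

[7] Kamiya, H., and Takemura, A. (1997). On rankings generated by pairwise linear discriminant analysis of $m$ populations. *J. Multivariate Anal.* **61**, 1–28.

[8] Kamiya, H., and Takemura, A. (2002). Characterization of rankings generated by linear discriminant analysis. Technical Report METR 02-10, University of Tokyo.

[9] Kamiya, H., and Takemura, A. (2005). Characterization of rankings generated by linear discriminant analysis. *J. Multivariate Anal.* **92**, 343–358.

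[10] Kamiya, H., Takemura, A., and Terao, H. (2011). Ranking patterns of unfolding models of codimension one. *Adv. Appl. Math.* **47**, 379–400.

[11] Zaslavsky, T. (2002). Perpendicular dissections of space. *Discrete Comput. Geom.* **27**, 303–351.
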